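# Learning the Optimal Neighborhood Selection Policy for MAPF in a Single Run

Claude

*Autonomous unpublished manuscript*

Anytime solvers for Multi-Agent Path Finding (MAPF) use Adaptive Large Neighborhood Search (ALNS), in which a bandit picks a destroy-and-repair heuristic at each iteration. Bandit guarantees compare the solver with the best heuristic at the solutions it happened to visit. They say nothing about the solutions that other choices would have produced. In this work, we determine when one run that observes only solution costs can match the optimal state-dependent selection policy. We consider $n$ agents, $\tau n$ iterations, and unknown heuristics that act locally but are otherwise arbitrary. For every fixed $\tau$, the minimax regret in both the final Sum of Delays and the Area Under the Curve is $n\exp(-\Theta(\sqrt{\log n}))$. The optimal policy can therefore be matched with vanishing loss per agent, but at no polynomial rate. The regret remains $o(n)$ up to $c\,n\log\log n$ iterations and is $\Omega(n)$ from $C\,n\log\log n$ iterations on. The upper bounds are attained by a new rule, ProbePlan, which never restarts. The lower bounds hold on explicit MAPF instances, even for rules that see every path and can restore earlier solutions.

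## 1 Introduction

MAPF asks for collision-free paths that take a set of agents to their goals (Stern et al. 2019). Large instances are commonly solved by repeatedly removing and replanning a few paths (Li et al. 2021). Several heuristics are available for choosing these paths, and ALNS learns during the run which one to call (Ropke and Pisinger 2006).

Sow et al. (2026) observed that the most rewarding heuristic changes during a run. They designed DyMAB to track it and derived dynamic regret bounds for piecewise-stationary rewards. They also noted that their analysis does not compare the solver with an optimal state-dependent policy, and left the corresponding Markov Decision Process (MDP) as future work.

That comparison determines solution quality, because the solver itself causes the rewards to change. A replanned agent may free a shortcut for its neighbors or occupy it permanently. The resulting learning problem looks hopeless. The MDP has exponentially many states, accepted moves cannot be undone, there is one episode, and the selection rule sees one number per iteration.

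We show that locality of the heuristics makes it solvable. A short initial phase changes only a small fraction of the paths, yet its costs reveal how each heuristic affects the future rewards of the others. This information suffices to predict the whole run under every schedule. Our contributions are:

1. ProbePlan, a rule with sublinear regret against the optimal state-dependent policy (Theorem 1).
2. A lower bound that determines the minimax rate and places the limit of learning at $\Theta(n\log\log n)$ iterations (Theorem 2 and Corollary 3).
3. A variant with nearly linear overhead, and an instance on which zero dynamic regret comes with linear policy regret (Propositions 4 and 5).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes ProbePlan, Section 5 contains the proofs, and Section 6 discusses limitations.

## 2 Related Work

MAPF-LNS (Li et al. 2021) selects heuristics by a roulette wheel, BALANCE (Phan et al. 2024) by stationary bandits, and DyMAB (Sow et al. 2026) by sliding windows in the spirit of Garivier and Moulines (2008). Near-optimal tracking is possible without knowing the number of changes (Auer et al. 2019; Zhang 2026), but these results concern rewards that do not react to the learner. Arora et al. (2012) study *policy regret*, which accounts for such reactions, and show that it cannot be sublinear in general. Positive results need structure, such as bounded memory, arms that depend only on their own pull counts (Heidari et al. 2016), or a communicating MDP (Jaksch et al. 2010). ALNS has none of these properties.

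Some selection hyper-heuristics are known to be optimal up to lower-order terms on specific benchmarks such as LeadingOnes (Lissovoi et al. 2020; Doerr et al. 2026). Dynamic algorithm configuration (Adriaensen et al. 2022) and the learning of cooling schedules (Blum et al. 2021) use training instances. To our knowledge, no earlier result gives sublinear policy regret for arbitrary unknown local heuristics in a single run.

Our proofs borrow several ideas. Gast et al. (2012) show that fixed schedules are asymptotically optimal in known, exchangeable mean-field MDPs, and we use their comparison of a policy with its realized schedule. The coefficients we estimate are discrete analogues of those of Fliess (1981). Inputs that identify an analytic or bilinear system from noiseless data are studied by Sussmann (1979) and Sontag et al. (2009). Factorial derivative bounds for local dynamics are standard, and we use the weighted norms found in Abanin et al. (2017). Iterating a hierarchy of equations over short intervals is a classical uniqueness argument in kinetic theory (Spohn 1980). Wild and Alhambra (2023) simulate *known* local quantum dynamics by analytic continuation, with a doubly exponential dependence on time. In our setting the dynamics are unknown and must be identified from one noisy trajectory, and we prove that such a dependence is unavoidable.

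## 3 Background

### 3.1 Problem Formalization

A MAPF instance consists of a graph and $n$ agents with distinct starts and distinct goals. A solution gives each agent a path, with no vertex or edge conflicts. The delay of an agent is its path length minus the distance from its start to its goal.

A state $s$ assigns to agent $i$ an element $s(i)$ of a finite set of paths. Its cost is
$$f(s)=\sum_{i=1}^n f_i(s(i)),\qquad f_i\in[0,1].$$
For MAPF, this is the Sum of Delays (SOD) divided by the largest possible delay.

There are $K\ge2$ *heuristics*, each a complete destroy, repair and accept step. Starting from $s_0$, the solver makes $T=\tau n$ calls, with $\tau\ge1$, and produces $s_1,\dots,s_T$. Given weights $\omega_t\ge0$ that sum to one, a policy $\pi$ has
$$\mathrm{Cost}(\pi)=\mathbb E\sum_{t=1}^T\omega_t f(s_t).$$
Taking $\omega_T=1$ gives the final SOD. Taking $\omega_t=1/T$ gives the normalized Area Under the Curve (AUC).

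### 3.2 Dynamic Regret and Policy Regret

Let $\mu_a(s)$ be the expected cost decrease from calling heuristic $a$ in state $s$. The dynamic regret of the choices $a_1,\dots,a_T$ is $\mathbb E\sum_t[\max_a\mu_a(s_{t-1})-\mu_{a_t}(s_{t-1})]$. We study the following quantity instead.

**Definition 1 (Policy Regret).** *Let $\mathrm{OPT}$ be the least cost of a policy that knows the instance and the heuristics and observes all past states. The policy regret of $\pi$ is $\mathrm{Reg}(\pi)=\mathrm{Cost}(\pi)-\mathrm{OPT}$.*

The policy regret is always at most $n$. A *black-box rule* knows only $n,K,T,\omega$ and the constants $M,\Lambda$ below, and observes only the costs $f(s_t)$. A *schedule* is a fixed sequence $u\in[K]^T$, and $V(u)$ denotes its cost.

## 4 ProbePlan for MAPF

### 4.1 Local Neighborhood Heuristics

**Definition 2 (Local Heuristics).** *Let $M,\Lambda\ge1$. The heuristics are $(M,\Lambda)$-local if a call of heuristic $a$ has the following form. A possibly empty footprint $N\subseteq[n]$ is drawn from a distribution $\nu_a$, independently of the past. The paths $s(N)$ are then replaced by random paths whose law depends only on $a$, $N$ and $s(N)$. Moreover, for all $a$ and $i$,*
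$$\sum_{N\ni i}\nu_a(N)\,e^{|N|/M}\le\frac{\Lambda}{n}.\tag{1}$$

The footprint contains every agent that the call might inspect. The agents actually replanned may depend on the state. We assume no symmetry between agents, no bound on the number of paths per agent, and no diminishing returns.

For example, suppose that the map has bounded degree and that the solver considers only paths of bounded length. Each agent can then meet only a bounded number of others. Uniformly random neighborhoods of bounded size are local, with $M$ and $\Lambda$ independent of $n$. So are neighborhoods grown by a bounded walk from a seed agent, if the seed is uniform or is the most delayed agent in a bounded random sample.

Boltzmann sampling of the seed with bounded scores and fixed temperature, as in the entropy heuristic of Sow et al. (2026), is also covered. Implement it by rejection sampling from uniform candidates with uniform marks in $[0,1]$. Any mark below some constant is accepted in every state. The candidates up to the first such mark therefore form a state-independent list of geometric length, and their surroundings satisfy (1) for large enough constants. Global rankings and global tabu lists are not covered.

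### 4.2 Response Coefficients

For a function $g$ of the state, let $P_ag(s)$ be its expectation after one call of $a$ from $s$, and put $L_a=P_a-I$. For a word $w=w_1\cdots w_k$ over $[K]$, put $L_w=L_{w_1}\cdots L_{w_k}$. A bandit tracks $-L_af=\mu_a$. The function $-L_bL_af$ describes how a call of $b$ changes that reward, and longer words describe effects of higher order.

Set $R=12M\Lambda$ and $r=R/n$. For $|w|=k$, define
$$X_w=\frac{L_wf}{n\,k!\,r^k},\qquad\text{so that}\qquad P_aX_w=X_w+(k+1)r\,X_{aw}.\tag{2}$$
In particular $X_\emptyset=f/n$. Let $Y^u_w(t)$ be the expectation of $X_w(s_t)$ under the schedule $u$. By (2),
$$Y^u_w(t+1)=Y^u_w(t)+(k+1)r\,Y^u_{u_{t+1}w}(t),\qquad V(u)=n\sum_t\omega_tY^u_\emptyset(t).\tag{3}$$
This recursion is the same for all instances. Only its initial values $X_w(s_0)$ are unknown.

### 4.3 ProbePlan Solver

The solver uses the parameters
$$q=72K,\qquad d=\Big\lfloor\tfrac12\sqrt{\ln n/\ln q}\Big\rfloor,\qquad h=\Big\lfloor\frac1{rq^d}\Big\rfloor .$$
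If $d=0$ or $R>\sqrt n$, it plays arbitrarily.

**Definition 3 (Probes).** *The probe $U_\emptyset$ makes no calls, and its readout $\Phi_\emptyset$ is the current cost. For $b\in[K]$, the probe $U_{bw}$ and its readout are*
$$U_{bw}=U_w\,U_w\,b^h\,U_w,\qquad \Phi_{bw}=\Phi'-2\Phi''+\Phi'''.$$
*Here $b^h$ denotes $h$ calls of $b$, and $\Phi',\Phi'',\Phi'''$ are the readouts of the three copies of $U_w$, in order.*

Measuring changes the solution. The second difference cancels this disturbance to first order, which is why no restart is needed.

Let $\mathrm{clip}$ be the projection onto $[-1,1]$. Given estimates $\hat x_w$ obtained in the first $t_0$ iterations, we predict with a truncated form of (3). For $|w|\ge d$, set $\hat Y^u_w\equiv0$. For $|w|=k<d$, set $\hat Y_w^u(t)=\hat x_w$ when $t\le t_0$, and
$$\hat Y^u_w(t+1)=\mathrm{clip}\big(\hat Y^u_w(t)+(k+1)r\,\hat Y^u_{u_{t+1}w}(t)\big)\qquad(t\ge t_0).\tag{4}$$
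The predicted cost is $\hat V(u)=n\sum_t\omega_t\hat Y^u_\emptyset(t)$. It does not depend on $u_1,\dots,u_{t_0}$.

**Algorithm 1: ProbePlan**

*Input:* $n,K,T,\omega,M,\Lambda$. *Output:* the solution $s_T$.

1. For each word $w$ with $|w|<d$, in a fixed order, run $U_w$ and record $\Phi_w$.
2. Set $\hat x_w\leftarrow\mathrm{clip}\big(\Phi_w/(n\,|w|!\,(hr)^{|w|})\big)$, and let $t_0$ be the number of calls made.
3. Choose a schedule $\hat u$ that minimizes $\hat V$.
4. Call $\hat u_{t_0+1},\dots,\hat u_T$ and return $s_T$.

Lines 1–2 estimate the response coefficients. Line 3 is a pure computation that makes no calls. Proposition 4 gives an efficient replacement for it.

## 5 Theoretical Analysis of ProbePlan

### 5.1 Upper Bound

**Theorem 1 (Policy Regret Bound of ProbePlan).** *Let $\beta=2^{-\lceil 8R\tau\rceil}$. For every instance with $(M,\Lambda)$-local heuristics and every $\omega$,*
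$$\mathrm{Reg}(\mathrm{ProbePlan})\le 64\,n\,2^{-\beta d}.$$
*For fixed $M,\Lambda,\tau$, this is $O\big(n\exp(-c\sqrt{\log n/\log K})\big)$ for some $c>0$.*

*Proof.* If $d=0$ or $R>\sqrt n$, then $\beta d\le1$ and the bound is trivial. Otherwise $q^{4d^2}\le n$, $r\le1/4$, and $q^{-d}/2\le hr\le q^{-d}$.

**Step 1: Size of the coefficients.** We show that, for every word $w$, every state, and every heuristic,
$$|X_w|\le1,\qquad \mathrm{Var}\big(X_w\text{ after one call}\big)\le r/n.\tag{5}$$

Consider a decomposition $g=\sum_{A\ne\emptyset}g_A$ in which $g_A$ depends only on $s(A)$. Its norm is
$$\|g\|_\kappa=\max_i\sum_{A\ni i}e^{\kappa|A|}\|g_A\|_\infty .$$
A call with footprint $N$ leaves $g_A$ unchanged unless $N$ meets $A$. Hence $L_ag$ decomposes into terms indexed by intersecting pairs $(A,N)$. Each term depends only on $s(A\cup N)$ and is bounded by $2\nu_a(N)\|g_A\|_\infty$.

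Let $0\le\kappa'<\kappa\le1/M$ and $\gamma=\kappa-\kappa'$, and fix an agent $i$. We use (1) and $xe^{-\gamma x}\le1/(e\gamma)$. The pairs with $i\in A$ contribute to $\|L_ag\|_{\kappa'}$ at most
$$2\sum_{A\ni i}e^{\kappa'|A|}\|g_A\|_\infty\,|A|\frac\Lambda n\le\frac{2\Lambda}{e\gamma n}\|g\|_\kappa .$$
The pairs with $i\in N$ contribute at most
$$2\sum_{N\ni i}\nu_a(N)e^{\kappa'|N|}\,|N|\,\|g\|_\kappa\le\frac{2\Lambda}{e\gamma n}\|g\|_\kappa .$$
For $|w|=k\ge1$, apply these bounds $k$ times with $\gamma=1/(Mk)$, starting from $\|f\|_{1/M}\le e$. Since $(k/e)^k\le k!$,
$$\|L_wf\|_0\le e\Big(\frac{4M\Lambda k}{en}\Big)^k\le k!\,r^k .$$
Also $\|f\|_0\le1$. Thus $\|X_w\|_0\le1/n$ for every $w$. It follows that $|X_w|\le1$ and that a call changes $X_w$ by at most $2|N|/n$. Finally, (1) gives $\mathbb E|N|^2=\sum_i\mathbb E[\mathbf 1_{i\in N}|N|]\le M\Lambda$, which proves the variance bound.

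**Step 2: Propagation of errors.** The remaining steps use the following deterministic fact.

**Claim.** *Let $\delta>0$ and $z_k(t)\in[0,2]$ for $k\ge0$ and $0\le t\le T$. Suppose that every $k$ with $2^k\delta<2$ satisfies $z_k(0)\le2^k\delta$ and*
$$z_k(t)\le z_k(t')+(k+1)r\sum_{j=t'}^{t-1}z_{k+1}(j)+2^k\delta\qquad\text{whenever }0\le t-t'\le\tfrac1{4r}.\tag{6}$$
*Then $z_0(t)\le4\delta$ for $t\le1/(4r)$, and $z_0(t)\le8\delta^\beta$ for all $t\le T$.*

To prove it, we may assume $\delta<1$. The hypotheses hold for the remaining $k$ as well, because $z_k\le2$. Suppose that $z_k(t')\le2^k\theta$ for all $k$, where $\theta\ge\delta$. For $t-t'\le1/(4r)$, induction on $t$ in (6) gives
$$z_k(t)\le2\theta\,2^k\sum_{m\ge0}\frac{(k+m)!}{k!}(2r)^m\binom{t-t'}m\le2\theta\,2^k\sum_{m\ge0}\binom{k+m}m2^{-m}=4\theta\,4^k.$$
Taking $t'=0$ and $\theta=\delta$ proves the first assertion.

The geometric mean of this bound and the bound $z_k\le2$ is $2^k\sqrt{8\theta}$. So crossing a window of length $\lfloor1/(4r)\rfloor\ge1/(8r)$ replaces $\theta$ by $\sqrt{8\theta}$. After $j$ windows we have $\theta=8(\delta/8)^{2^{-j}}$. At most $\lceil8R\tau\rceil$ windows cover $[0,T]$, which proves the Claim.

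**Step 3: Every policy behaves like its realized schedule.** Run any policy, and let $\mathbf a=(a_1,\dots,a_T)$ be its random sequence of calls. The process
$$\Psi_w(t)=\sum_{j<t}\big[X_w(s_{j+1})-P_{a_{j+1}}X_w(s_j)\big]$$
is a martingale whose increments have conditional variance at most $r/n$. Put $Z_w(t)=X_w(s_t)-Y^{\mathbf a}_w(t)$. Recursion (3) holds for every schedule, including the realized one. Hence $Z_w(0)=0$ and, for $|w|=k$,
$$Z_w(t)=Z_w(t')+(k+1)r\sum_{j=t'}^{t-1}Z_{a_{j+1}w}(j)+\Psi_w(t)-\Psi_w(t').\tag{7}$$

First suppose that the policy is a fixed schedule. Then $z_k(t)=\max_{|w|=k}(\mathbb EZ_w(t)^2)^{1/2}$ satisfies (6) with $\delta=1/(2\sqrt n)$. The Claim gives
$$\mathbb E\,|f(s_t)-\mathbb Ef(s_t)|\le2\sqrt n\qquad\text{for }t\le1/(4r).\tag{8}$$

For a general policy, apply the Claim on each sample path to $z_k(t)=\max_{|w|=k}|Z_w(t)|$, with
$$\delta=2^{1-d}+2\max_{|w|<d,\ t\le T}|\Psi_w(t)|.$$
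Only $k<d$ needs checking, and there (7) implies (6). There are at most $K^d$ words of length below $d$. By Doob's inequality, the squared maximum has expectation at most $4K^dR\tau/n\le4R\tau\,4^{-d}$. Hence $\mathbb E\delta\le(2+4\sqrt{R\tau})2^{-d}$. Since $(2+4\sqrt{R\tau})^\beta\le2$, Jensen's inequality gives
$$|\mathrm{Cost}(\pi)-\mathbb E\,V(\mathbf a)|\le\varepsilon:=16\,n\,2^{-\beta d}\qquad\text{for every policy }\pi.\tag{9}$$

**Step 4: Accuracy of the probes.** We show that $\eta=\max_{|w|<d}|\hat x_w-X_w(s_0)|$ satisfies
$$\mathbb E\eta\le3\cdot2^{-d}.\tag{10}$$
A probe with $|w|=k$ has length $h(3^k-1)/2$. Hence $rt_0\le(3K)^dhr\le24^{-d}$, and in particular $t_0\le1/(4r)\le T$. Clipping cannot increase the error, so it suffices to bound three errors of the unclipped estimate.

*Bias.* Let $\Pi_w$ be the product of the operators $P_a$ along $U_w$, in chronological order. If $U_w$ starts from $s$, its expected readout is $\Gamma_wf(s)$, where
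$$\Gamma_\emptyset=I,\qquad\Gamma_{bw}=(I-2\Pi_w+\Pi_w^2P_b^h)\,\Gamma_w .$$
Substitute $P_a=I+L_a$ and expand the factor in parentheses as a polynomial in the noncommuting $L_a$. Its constant term is zero and its linear term is exactly $hL_b$.

Put $H=3^dh$ and $G=3H^2/h$. Both $\Pi_w$ and $\Pi_w^2P_b^h$ have at most $H$ factors. In each degree $m\ge2$, the absolute coefficients therefore sum to at most
$$3H^m/m!\le hG^{m-1}/(m-1)!.$$
So these sums are dominated, in every degree, by the coefficients of the power series $hxe^{Gx}$. Such domination is preserved under products. For $|w|=k$, it follows that $\Gamma_w$ equals $h^kL_w$ plus terms of degrees $k+m$, $m\ge1$, whose absolute coefficients sum to at most $h^k(kG)^m/m!$. By (5),
$$\Big|\frac{\Gamma_wf}{n\,k!\,(hr)^k}-X_w\Big|\le\sum_{m\ge1}\binom{k+m}m(kGr)^m=(1-kGr)^{-k-1}-1 .$$
Here $Gr\le3\cdot16^{-d}$, so $k(k+1)Gr\le3d^216^{-d}\le1/2$. The right side is then at most $6d^216^{-d}\le2^{-d}$.

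*Drift.* The probe $U_w$ starts at a fixed time $t_w\le t_0$. By (3) and (5),
$$|\mathbb EX_w(s_{t_w})-X_w(s_0)|\le d\,rt_0\le2^{-d}.$$

*Noise.* The readout is a linear combination of costs $f(s_t)$ with $t\le t_0$, whose absolute coefficients sum to at most $4^k$. The probes form a fixed sequence of calls, so (8) applies. The expected absolute deviations of all normalized readouts therefore sum to at most
$$K^d\cdot2(8q^d)^d/\sqrt n\le2(8K)^dq^{-d^2}\le2\cdot9^{-d}\le2^{-d}.$$
Adding the three errors proves (10).

**Step 5: Total regret.** Fix the outcome of the probes and any schedule $u$. Put $z_k(t)=\max_{|w|=k}|\hat Y^u_w(t)-Y^u_w(t)|$, and let $k<d$. Initially $z_k(0)\le\eta$. Each step before $t_0$ increases $z_k$ by at most $(k+1)r$. From $t_0$ on, (3), (4) and $|Y^u_w|\le1$ give
$$z_k(t+1)\le z_k(t)+(k+1)r\,z_{k+1}(t).$$
Since $k+1\le2^k$, the Claim applies with $\delta=\eta+rt_0+2^{1-d}$. This $\delta$ does not depend on $u$, and $\mathbb E\delta\le6\cdot2^{-d}$. Hence
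$$\mathbb E\max_u|\hat V(u)-V(u)|\le8n(6\cdot2^{-d})^\beta\le\varepsilon.\tag{11}$$

The realized schedule of ProbePlan agrees with $\hat u$ after time $t_0$, so it also minimizes $\hat V$. By (9) and (11), ProbePlan has cost at most $\min_uV(u)+3\varepsilon$. Applying (9) to an optimal policy gives $\mathrm{OPT}\ge\min_uV(u)-\varepsilon$. The regret is therefore at most $4\varepsilon$. □

### 5.2 Lower Bound

The next result shows that both $\sqrt{\log n}$ and the exponential decay of $\beta$ in $\tau$ are necessary. Its condition on $\omega$ holds for the final SOD and for the AUC.

**Theorem 2 (Policy Regret Lower Bound).** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $K\ge2$ and $T=\tau n\ge n$, and let $\omega$ put at least half its weight on $t\ge T/2$. There are two MAPF instances with $(4,9)$-local heuristics such that every black-box rule has, on one of them,*
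$$\mathrm{Reg}\ge c\,n\exp\big(-C\,2^{-\tau/2048}\sqrt{\ln n}\big).$$
*The graphs have maximum degree at most four, all delays are $0$ or $1$, and each call optimally replans at most one agent. The bound persists if the rule observes all footprints and states, may restore any earlier state at no cost, and is compared only with the best single heuristic.*

*Proof.* We construct a choice whose consequences stay hidden until a tree of other agents has been replanned. It suffices to treat $K=2$, since further heuristics can be copies of the first.

**Step 1: Blocking paths.** Each agent $v$ has a private start and goal, joined by two routes:
$$\text{short: }(\mathrm{start}_v,x_v^1,x_v^2,\mathrm{goal}_v),\qquad\text{long: }(\mathrm{start}_v,y_v^1,y_v^2,y_v^3,\mathrm{goal}_v).$$
Initially every agent follows its long route. For distinct agents, we say that $u$ *blocks* $v$ at time $j\in\{1,2\}$ if $y_u^j$ and $x_v^j$ are identified. We say that $u$ and $v$ *compete* if $x_u^1$ and $x_v^1$ are identified. Each vertex takes part in at most one identification. The long routes are disjoint, so the initial solution is valid.

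The short route is the only path of length at most three for $v$. To see this, place starts in layer 0, goals in layer 3, and other vertices in the layer given by their superscript. Such a path must gain one layer per step. It therefore visits $x_v^2$ at time 2, and $x_v^1$ or $y_v^1$ at time 1. No route contains both $y_v^1$ and $x_v^2$, so these two vertices are not adjacent.

Replanning $v$ gives it a shortest collision-free path if that is a strict improvement, and otherwise keeps its path. Thus $v$ *switches* from delay 1 to delay 0 exactly when all its blockers have switched and its competitor, if it has one, has not.

**Step 2: The two instances.** Let $\lambda\in[1,\tau]$ and an integer $J'\ge0$ be parameters. Put
$$J=\lfloor\lambda/256\rfloor,\qquad D'=2^{J'},\qquad D=2^JD',$$
and assume $4D\le n$. Instance $\theta\in\{1,2\}$ has $m=\lfloor n/(4D)\rfloor$ disjoint gadgets, so $mD\ge n/8$. Leftover agents rest at isolated vertices. Each gadget has $4D$ agents:

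- a *timer*, which is a complete binary tree with $D$ leaves, where two children block their parent at times 1 and 2 respectively;
- a *payload*, which is a complete binary tree with $D$ leaves, where a parent blocks its two children at times 1 and 2 respectively;
- two competing agents $p_1$ and $p_2$.

The payload root is called the *gate*. It is blocked at time 1 by the timer root and at time 2 by $p_\theta$. This is the only difference between the instances.

Each tree agent forms an *ordinary site*. Each pair $\{p_1,p_2\}$ forms a *decision site*, which we regard as blocking its gate. Both heuristics select each ordinary site with probability $\lambda/T$, each decision site with probability $1/T$, and otherwise do nothing. At an ordinary site they replan its agent. At a decision site, heuristic $a$ replans $p_a$.

The footprint consists of the selected site and the sites that block it, so it has at most four agents. Each agent lies in the footprints of at most three sites, and $\lambda/T\le1/n$. Hence (1) holds with $(M,\Lambda)=(4,9)$.

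**Step 3: Regret from early decisions.** Use the same sequence of selected sites, and the same random choices of the rule, in both instances. Call a site *done* once it has been selected at a time when all sites blocking it were already done.

If heuristic $\theta$ is always used in instance $\theta$, the sites containing a switched agent are exactly the done sites. Under any rule, every state generated by time $t$ has at most one switched agent per site, and only at sites done by time $t$. Both facts follow by induction on $t$, and the second also holds when states are restored. So the rule's excess cost over heuristic $\theta$ equals the number of done sites without a switched agent.

Fix an integer $1\le t_0\le T/4$. Let $F$ be the event that some timer root is done by time $t_0$. Outside $F$ no gate can switch by then, so the rule behaves identically in both instances up to time $t_0$.

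Let $E_g$ be the event that the decision site of gadget $g$ is selected exactly once in the whole run, and that this happens by time $t_0$. Then
$$\mathbb P(E_g)=\frac{t_0}T\Big(1-\frac1T\Big)^{T-1}\ge\frac{t_0}{eT}.$$
On $E_g\setminus F$, the rule uses the same heuristic $a$ at that call in both instances. In the instance with $\theta\ne a$, agent $p_\theta$ is never replanned, so no payload agent of $g$ ever switches.

Let $\varphi$ be the probability, given $E_g$, that a fixed payload leaf of $g$ is done by time $\lceil T/2\rceil$. Sum the excess cost over the $mD$ leaves, the times $t\ge T/2$ with weights $\omega_t$, and the two instances. One of the instances has
$$\mathrm{Reg}\ge\frac n{32}\Big(\frac{t_0\,\varphi}{eT}-\mathbb P(F)\Big).\tag{12}$$

**Step 4: Timers rarely finish early.** A timer root is done only after all its $D$ leaves have been selected. Replace the first $t_0$ calls by a Poisson number of calls with mean $t_0$. That number is at least $t_0$ with probability at least $1/2$, and the leaves are now selected independently. A union bound over the gadgets gives
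$$\mathbb P(F)\le2m\big(1-e^{-\lambda t_0/T}\big)^D\le n\big(1-e^{-\lambda t_0/T}\big)^D.\tag{13}$$

**Step 5: Payloads are reached often enough.** We show that, for an absolute constant $C_1$,
$$\varphi\ge e^{-C_1D'}-e^{-T/24}.\tag{14}$$
Condition on $E_g$. The decision site is done by time $t_0$. The calls $t_0+1,\dots,\lceil T/2\rceil$ are independent and identically distributed, and there are at least $T/4$ of them. Each selects a given ordinary site with probability at least $\lambda/T$.

Place these calls at the points of a Poisson process of rate $T/8$ on $[0,1]$, extending the sequence if necessary. More than $T/4$ points occur with probability at most $e^{-T/24}$. Sites are now selected by independent Poisson processes. In each quarter of $[0,1]$, an ordinary site is selected at least $\mu=\lambda/32\ge1/32$ times on average. We use two estimates.

(a) A given list of $J+1$ distinct ordinary sites fails to be selected in order within a quarter with probability at most $\mathbb P(\mathrm{Poisson}(\mu)\le J)\le2^Je^{-\mu/2}$.

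(b) Divide a quarter into consecutive subintervals of relative lengths $2^{-j}$, $j\ge1$. A given ordinary site is selected in subinterval $j$ with probability at least $1-e^{-2^{-j-5}}\ge2^{-j-6}$.

*First quarter.* Consider the $D'$ timer subtrees of height $J$. The root of such a subtree is done if each of its $2^J$ leaf-to-root paths is selected in order. Indeed, its completion time is attained along the path that always follows the later child. By (a) and $J\le\mu/8$, this fails with probability at most $4^Je^{-\mu/2}\le e^{-\mu/4}$. So all these roots are done with probability at least $c_0^{D'}$, where $c_0=1-e^{-1/128}$.

*Second quarter.* For $1\le j\le J'$, require all $D'2^{-j}$ timer sites of height $J+j$ to be selected in subinterval $j$. This completes the timer. By (b), it has probability at least $\prod_{j\ge1}2^{-(j+6)D'2^{-j}}=2^{-8D'}$.

*Third quarter.* The path from the gate to the chosen leaf has $J'+J+1$ sites. For $j\le J'$, require its $j$th site to be selected in subinterval $j$. Since $1\le D'2^{-j}$, this also has probability at least $2^{-8D'}$.

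*Fourth quarter.* By (a), the remaining $J+1$ sites are selected in order with probability at least $c_0$.

The four quarters are independent, which proves (14).

**Step 6: Choice of parameters.** Let $J^*=\lceil2\log_2(3\ln n)\rceil$. In both cases below $D$ is polylogarithmic in $n$, so $4D\le n$ for large $n$.

Suppose $\tau\ge256J^*$. Take $\lambda=256J^*$, $D'=1$ and $t_0=\lfloor T/1000\rfloor$. Then $J=J^*$ and $e^{-\lambda t_0/T}\ge2^{-J/2}$. By (13), $\mathbb P(F)\le n\exp(-2^{J/2})\le n^{-2}$. Now (12) and (14) give $\mathrm{Reg}\ge cn$.

Suppose $\tau<256J^*$. Take $\lambda=\tau$ and put $\zeta=\sqrt{2^{-J}\ln n}$. Let $D'$ be the least power of two that is at least $\max(1,\zeta)$, so $D'\le2\zeta+1$. Take $t_0=\lfloor ne^{-3\zeta}/4\rfloor$. Since $\zeta D\ge\ln n$, (13) gives $\mathbb P(F)\le ne^{-3\zeta D}\le n^{-2}$. Since $\zeta\le\sqrt{\ln n}$ and $\tau=O(\log\log n)$, (12) and (14) give, for large $n$,
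$$\mathrm{Reg}\ge c\,n\,\tau^{-1}e^{-(3+2C_1)\zeta}.$$
Put $\zeta'=2^{-J/8}\sqrt{\ln n}\ge\zeta$. As $J\le J^*-1$, we have $\zeta'\ge(\tfrac13\ln n)^{1/4}\ge\ln\tau$ for large $n$. Hence $\mathrm{Reg}\ge cn\,e^{-(4+2C_1)\zeta'}$. Finally, $\zeta'\le2\cdot2^{-\tau/2048}\sqrt{\ln n}$. □

### 5.3 Consequences

Theorems 1 and 2 together give the main result.

**Corollary 3 (Minimax Policy Regret).** *Fix $K\ge2$, $M\ge4$ and $\Lambda\ge9$. For the final SOD or the AUC, let $\mathrm{Reg}^*$ be the least worst-case regret of a black-box rule over instances with $(M,\Lambda)$-local heuristics. There are $c,C>0$ such that, for all large $n$ and all $\tau\ge1$,*
$$c\,n\exp\big(-C\,2^{-\tau/2048}\sqrt{\ln n}\big)\le\mathrm{Reg}^*\le C\,n\exp\big(-c\,2^{-96M\Lambda\tau}\sqrt{\ln n}\big).$$

*Table 1. Minimax policy regret with $T=\tau n$ iterations.*

| Iterations per agent | Minimax regret |
|---|---|
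| $\tau$ constant | $n\exp(-\Theta(\sqrt{\log n}))$ |
| $\tau\le(\log_2\ln n)/(200M\Lambda)$ | $o(n)$ |
| $\tau\ge1024\log_2\ln n$ | $\Theta(n)$ |

A larger budget makes the comparison harder because the optimal policy can then exploit longer chains of replanning, whose effects are invisible when the choice must be made. The lower bound already holds against a single heuristic. At the precision of Table 1, matching the optimal state-dependent policy is thus no harder than matching the best fixed heuristic.

**Proposition 4 (Efficient Planning).** *Let $1\le B\le T$. Restrict line 3 of Algorithm 1 to schedules that are constant on consecutive blocks of length $\ell=\lceil T/B\rceil$. Planning then takes $O(TK^{B+d})$ arithmetic operations, and*
$$\mathrm{Reg}\le64\,n\,2^{-\beta d}+8n\,(6K^2R\tau/B)^\beta .$$
*For fixed $K,M,\Lambda,\tau$, the choice $B=\lceil\sqrt{\ln n}\rceil$ gives regret $o(n)$ with $n^{1+o(1)}$ operations.*

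*Proof.* There are at most $K^B$ candidates, and (4) evaluates each in $O(TK^d)$ operations. By Step 5 of Theorem 1, it remains to approximate any schedule $u$ by a block schedule $v$.

Let $\Delta_a(t)$ be the number of calls of $a$ in $u$ up to time $t$, minus the number in $v$. For each block, first add the calls of $u$ to these deficits. Then assign the block in $v$ to a heuristic with the largest deficit, which is positive. At block ends, the deficits sum to zero and are each at least $-\ell$. Hence $|\Delta_a(t)|\le K\ell$ at all times.

Subtract the recursions (3) for $u$ and $v$. Then $z_k=\max_{|w|=k}|Y_w^u-Y_w^v|$ satisfies (6), with its last term replaced by
$$(k+1)r\max_{|w|=k}\Big|\sum_a\sum_{j=t'}^{t-1}\big(\Delta_a(j+1)-\Delta_a(j)\big)Y^v_{aw}(j)\Big|.$$
The sequence $Y^v_{aw}$ is bounded by 1 and changes by at most $(k+2)r$ per step. Summation by parts bounds the expression by
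$$(k+1)rK^2\ell\Big(2+\frac{k+2}4\Big)\le2^k\cdot3K^2r\ell .$$
The Claim with $\delta=6K^2R\tau/B$ gives $|V(u)-V(v)|\le8n\delta^\beta$. □

Perfect tracking of immediate rewards gives no comparable guarantee.

**Proposition 5 (Zero Dynamic Regret with Linear Policy Regret).** *For $n$ divisible by 3 and $\tau\ge7$, there is a MAPF instance with two $(4,9)$-local heuristics on which a policy with zero dynamic regret has policy regret at least $n/6$ in the final SOD.*

*Proof.* Take $n/3$ disjoint triples $(p_1,p_2,v)$, where $p_1$ and $p_2$ compete and $p_2$ blocks $v$. Each call replans at most one agent. Heuristic 1 picks each $p_1$ with probability $2/n$ and each $v$ with probability $1/n$. Heuristic 2 picks each $p_2$ and each $v$ with probability $1/n$. The footprints $\{p_1,p_2\}$ and $\{p_2,v\}$ satisfy (1).

In every reachable state $\mu_1\ge\mu_2$, so always calling heuristic 1 has zero dynamic regret. It never switches a $p_2$ or a $v$, so its final SOD is at least $2n/3$.

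Under heuristic 2, both agents switch if $p_2$ is picked in the first half of the run and $v$ in the second. This fails with probability at most $2e^{-\tau/3}$. The expected final SOD is therefore at most $\frac n3(1+4e^{-\tau/3})\le n/2$. □

## 6 Conclusion

For local heuristics, the costs observed in one ALNS run suffice to match the optimal state-dependent policy with vanishing loss per agent. With a constant number of iterations per agent, the minimax regret is $n\exp(-\Theta(\sqrt{\log n}))$. Sublinear regret ends at a budget of order $n\log\log n$. Observing the paths or restoring earlier solutions changes neither conclusion.

These results are asymptotic and worst-case. The constants in Theorem 1 give no useful guarantee at benchmark sizes, and we make no empirical claim for ProbePlan. The budget counts iterations rather than seconds. For MAPF we verified locality only with bounded path lengths, and the lower bound does not apply to rules that analyze the map or the code of the heuristics. It remains open whether the minimax rate can be attained in polynomial time, and which further assumptions allow learning with long paths, global rankings, or larger budgets.
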